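# The Price of Unknown Label Frequencies in Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many extra labels an active learner needs because it is not told how often each class occurs. Hartford et al. (2020) bound this cost logarithmically against a baseline that uses the frequencies only to discard rare classes. We ask how far such a guarantee extends when the baseline is the best deterministic learner that knows the frequencies. Suppose that labels are noiseless and that the baseline recovers the labels of a pool of $n$ points with $q$ queries. For two-class linear classifiers on distinct points, in any dimension, $O(q\log n)$ queries suffice without the frequencies. For each fixed $K\ge3$ this fails: there are linear $K$-class problems, with $O(\log n)$ exemplars per class, on which the baseline needs one query and every randomized learner without the frequencies needs $\Omega(n^{1-1/K})$. Over arbitrary hypothesis classes, with $K\ge2$ fixed and $q\le n^{1/(2K)}$, the worst-case cost is $\Theta\big(q^{1/K}(n\sqrt{\lceil q/\ln n\rceil})^{1-1/K}\big)$. The results extend to approximate frequencies and labelings, allowing a constant factor in the error. The upper bounds count labels, not computation.

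## 1 Introduction

Suppose we must label every occurrence of the word "crane" in a corpus as a bird or a machine, and the two senses are separated by a threshold along a known embedding direction. Binary search finds the threshold with about $\log_2 n$ annotations. A learner who is told how many occurrences refer to birds needs none. Here, not knowing the label frequencies costs a logarithm.

Hartford et al. (2020) give a guarantee of this kind for Exemplar Guided Active Learning (EGAL), which trains a multi-class linear classifier on embeddings with the help of an example of each class. They bound its regret logarithmically against a learner with access to the true frequencies. That baseline follows EGAL's own sampling rule and uses its knowledge only to skip classes below a frequency threshold. As the example shows, frequencies can also locate a decision boundary. Can any algorithm stay within a logarithm of a baseline that uses them as well as possible?

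We answer this for noiseless pools and deterministic baselines. Let the baseline know the class counts to within $s$, use $q$ labels and make at most $s$ mistakes. Write $m=n/(s+1)$ and $d=\lceil q/\ln m\rceil$. The table gives the worst-case number of labels needed to make at most $8s$ mistakes without the counts, for fixed $K$ and $q\le m^{1/(2K)}$.

| Hypothesis class | Upper bound | Lower bound |
|---|---|---|
| Linear, $K=2$, distinct points | $O(q\log m)$ | $\Omega(q\log m/\log q)$ if $q\ge2\log_2\log_2m$ |
| Linear, $K\ge3$, distinct points | $O(q^{1/K}m^{1-1/K})$ if $q\le\ln m$ | $\Omega(q^{1/K}m^{1-1/K})$ |
| Arbitrary, $K\ge2$ | $O(q^{1/K}(m\sqrt d)^{1-1/K})$ | $\Omega(q^{1/K}(m\sqrt d)^{1-1/K})$ |

The linear lower bounds use dimension $O(\log m)$ and give both learners $O(\log m)$ exemplars per class.

The change between two and three classes has a geometric cause. One binary linear classifier can be moved to another one label at a time, so the count passes through every intermediate value. This lets us run the baseline with a *wrong* count and learn on which side the true count lies. With three classes the counts move in a plane, and a path can go around every count vector that the baseline handles well.

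The paper thus makes two contributions. The first is a dichotomy for linear classifiers: a logarithmic overhead is achievable with two classes and impossible in general with three. The second is the worst-case cost over all hypothesis classes, up to constant factors, in the stated range of $q$. Neither contradicts the theorem of Hartford et al., which concerns a weaker baseline.

## 2 Related Work

**Active learning with rare classes.** Guided learning (Attenberg and Provost, 2010) lets annotators search for rare classes, and EGAL automates that search. Beygelzimer et al. (2016) and Bressan et al. (2022) analyze oracles that return examples of a requested class. In our hard instances every class has constant frequency, so the difficulty remains after all classes have been found.

**Unknown class frequencies.** The closest question we know of is competitive group testing (Du and Hwang, 1993). There, not knowing the number of defectives costs a constant factor. Its queries test whole subsets, and its target is unrestricted. Mansouri and Ben-David (2025) show that an unknown class prior forces a multiplicative loss of accuracy in agnostic learning from positive and unlabeled data. We know of no earlier bounds on the label cost studied here.

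**Competitive active learning.** Several algorithms come within a factor logarithmic in the number of hypotheses of the best learner (Hegedűs, 1995; Dasgupta, 2004; Price and Zhou, 2023). Their competitor has the same information as the algorithm, so these bounds do not apply to our baseline.

**Techniques.** The path property of halfspaces is classical. It makes them a well-graded family (Doignon and Falmagne, 1997), and Nowak (2011) uses a related property for generalized binary search. Our frequency estimator combines the log-loss bound for Bayesian mixtures (Yang and Barron, 1999) with control variates (see Novak, 1988). Our selection step is a pairwise tournament in the style of Devroye and Lugosi (2001). The lower bounds build on star configurations (Dasgupta, 2004; Hanneke and Yang, 2015). The last one hides a description of the target at an address that is hard to compute, as in the cheat sheets of Aaronson et al. (2016).

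## 3 Active learning without label frequencies

We are given a pool $X$ of $n$ points and a set $H$ of labelings $X\to\{0,\dots,k\}$, where $k=K-1$. The target $h\in H$ is unknown, and a query at $x$ returns $h(x)$. Let $c(h)\in\mathbb Z^k$ list the sizes of classes $1,\dots,k$, and let $\rho$ be Hamming distance. If every class has frequency at least $\gamma$, the balanced loss of a labeling $f$ on the pool lies between $\rho(f,h)/(Kn)$ and $\rho(f,h)/(\gamma Kn)$.

Fix integers $s\ge0$ and $q\ge1$, and put $m=n/(s+1)\ge2$. For $c\in\{0,\dots,n\}^k$ let
$$H_c=\{h\in H:\|c(h)-c\|_\infty\le s\}.$$
Call $c$ **easy** if some deterministic algorithm $T_c$ makes at most $q$ queries and returns a labeling within distance $s$ of the target for every target in $H_c$. On other targets $T_c$ also stops after $q$ queries, with an arbitrary output.

Let $B(H,q,s)$ be the least query budget of a randomized learner that, for every $h\in H$ with $c(h)$ easy, returns a labeling within distance $8s$ of $h$ with probability at least $2/3$. This learner knows $H$, $q$ and $s$, but not $c(h)$. The case $s=0$ is exact recovery. Only the target's own count vector has to be easy; other count vectors may be hard.

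An instance is **linear** if it has the following form. The pool consists of distinct points of $\mathbb R^D$, and there is a finite, possibly empty, set of labeled exemplars. The class $H$ consists of all labelings $x\mapsto\arg\max_y\phi_y(x)$ whose affine scores $\phi_y$ classify the exemplars correctly and have a unique maximizer at every pool point and exemplar.

Throughout, asymptotic constants depend only on $K$ unless stated otherwise.

Let $G$ be a maximal set of easy vectors whose pairwise $\ell_\infty$ distances exceed $s$. Then $|G|\le(m+1)^k$. If $c(h)$ is easy, maximality gives $c^*\in G$ with $h\in H_{c^*}$, so $T_{c^*}$ returns a labeling within $s$ of $h$. Both of our algorithms narrow down $c^*$ and then choose among the remaining outputs.

> **Algorithm 1: Frequency bisection for two classes**
>
> 1. Set $I\leftarrow G$.
> 2. While $L=|I|\ge100$:
>    - Let $a$ and $b$ be the $(\lfloor L/3\rfloor+1)$-th smallest and largest elements of $I$.
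>    - Run the comparison of Lemma 2. On the report "$c(h)>a$", delete the elements below $a$. On the report "$c(h)<b$", delete those above $b$.
> 3. Run $T_c$ for each $c\in I$ and select among the outputs by Lemma 3.

**Paths between classifiers.** We use one property of binary linear classifiers.

**Lemma 1.** *In a linear instance with $K=2$, any $h,h'\in H$ are joined by a sequence in $H$ that changes one label at each step and changes no label twice.*

*Proof.* Represent $h$ and $h'$ by the signs of affine functions $\phi$ and $\phi'$. Along the segment from $\phi$ to $\phi'$, the exemplars keep their labels and each pool point changes sign at most once. Points $x\ne x'$ change simultaneously only if $\phi(x)\phi'(x')=\phi(x')\phi'(x)$. This is a nontrivial polynomial equation in $(\phi,\phi')$, because $(x,1)$ and $(x',1)$ are linearly independent. A small generic perturbation avoids all these equations and preserves $h$ and $h'$. ∎

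**Comparing frequencies.** Nothing is promised about $T_a$ when the target lies outside $H_a$. Its queries are informative all the same.

**Lemma 2.** *In a linear instance with $K=2$, let $a<b$ be easy. With $2q+1$ queries one can report either "$c(h)>a$" or "$c(h)<b$" so that, for every $h\in H$, the report is false with probability at most $s/(b-a)$.*

*Proof.* Run $T_a$ and $T_b$, and let $V\ni h$ be the hypotheses consistent with all answers. The paths of Lemma 1 between members of $V$ stay in $V$. Hence the counts of $V$ form an interval of integers. If this interval misses $a$ or $b$, one of the two reports holds throughout $V$, and we return it.

Otherwise choose $h_a,h_b\in V$ with counts $a$ and $b$. Identify each labeling with its set of points in class 1. Query a uniform point of $S=h_b\setminus h_a$, noting that $|S|\ge b-a$. Report "$c(h)>a$" if its label is 1, and "$c(h)<b$" otherwise.

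Suppose $c(h)\le a$. The path from $h$ to $h_b$ contains some $h'\in V$ with count $a$, and $h'\supseteq h\cap h_b$. The algorithm $T_a$ has the same output on $h'$ and $h_a$, so $\rho(h',h_a)\le2s$. These two sets have equal size, so
$$|S\cap h|\le|h'\setminus h_a|\le s.$$
Suppose instead that $c(h)\ge b$. The path from $h_a$ to $h$ contains some $h'\in V$ with count $b$, and $h'\subseteq h_a\cup h$. The same argument with $T_b$ gives $|S\setminus h|\le|h_b\setminus h'|\le s$.

In either case at most $s$ points of $S$ cause a false report. If $a<c(h)<b$, both reports are true. ∎

**Selecting a candidate.** The next step applies to any number of classes.

**Lemma 3.** *Given $M$ labelings, one of which is within $s$ of $h$, one can find a labeling within $8s$ of $h$ with at most $5M$ queries and probability at least $15/16$.*

*Proof.* Give each candidate 4 credits, and call it alive while its credit is positive. While two living candidates are more than $7s$ apart, query a uniform point where they disagree. Each of the two gains 1 if it is right and loses 2 if it is wrong. At the end, return any living candidate, or anything if there is none.

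The total credit starts at $4M$, falls by at least 1 per query and stays at least $-M$. This bounds the number of queries.

In each of its contests, a fixed candidate within $s$ of $h$ is wrong with probability $p\le1/7$. Since $(1-p)/2+4p\le1$, its value of $2^{-\text{credit}}$ is a nonnegative supermartingale starting at $1/16$. It therefore dies with probability at most $1/16$. If it lives, every survivor is within $7s+s$ of $h$. ∎

**Estimating frequencies.** When bisection is unavailable, we estimate $c(h)$. A uniform sample of size $N$ gives error of order $n/\sqrt N$. We do better by fitting a predictor first and then estimating only its residual, with importance weights.

**Lemma 4.** *Let $1\le d\le m^{1/4}$, and let $N$ be an integer with $\sqrt m\le N\le2m$. Let $F$ be a known set of labelings with $\ln|F|=O(d\ln m)$, one of which is within $s$ of $h$. Then $3N$ queries give an estimate $\hat c$ such that $\|\hat c-c(h)\|_\infty=O(n\sqrt d/N)$ with probability at least $0.9$.*

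The proof is in Appendix A.1.

**Cost analysis.** We can now bound the cost of both approaches.

**Theorem 5.** *Every linear instance with $K=2$, in any dimension, satisfies*
$$B(H,q,s)\le(2q+1)\log_{4/3}(m+1)+100(q+5).$$
*For $s=0$ the learner can be deterministic.*

*Proof.* Consider a round of Algorithm 1. The ranks of $a$ and $b$ differ by $L-2\lfloor L/3\rfloor-1\ge L/4$. So $b-a\ge(s+1)L/4$, and the report is false with probability at most $4/L$.

A true report never deletes $c^*$. For example, if $c(h)>a$, every element of $G$ below $a$ is more than $s$ away from $c(h)$.

Each round deletes $\lfloor L/3\rfloor\ge L/4$ elements. There are therefore at most $\log_{4/3}(m+1)$ rounds, and their error probabilities sum to at most $\frac4{100}\sum_{j\ge0}(3/4)^j=0.16$. Step 3 uses at most $100(q+5)$ queries and adds $1/16$ to the failure probability. When $s=0$, the random queries in Lemmas 2 and 3 can be chosen arbitrarily. ∎

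For general hypothesis classes, define
$$d=\lceil q/\ln m\rceil,\qquad\Psi=q^{1/K}\big(m\sqrt d\big)^{1-1/K}.$$

**Theorem 6.** *Fix $K\ge2$. For sufficiently large $m$ and $q\le m^{1/(2K)}$, every hypothesis class satisfies $B(H,q,s)=O(\Psi)$.*

*Proof.* Let $F$ contain all possible outputs of all $T_c$ with $c\in G$. Then $|F|\le(m+1)^kK^q$, so $\ln|F|=O(d\ln m)$. Some member of $F$ is within $s$ of $h$. Also $d\le q\le m^{1/4}$ and $\sqrt m\le\Psi\le m$.

Apply Lemma 4 with $N=\lceil\Psi\rceil$. With probability at least $0.9$, the vector $c^*$ lies in a cube around $\hat c$ of side $O(n\sqrt d/\Psi+s)$. Because $G$ is separated, this cube contains
$$O\big((1+m\sqrt d/\Psi)^k\big)=O\big((m\sqrt d/q)^{k/K}\big)=O(\Psi/q)$$
elements of $G$. Run $T_c$ for each of them and apply Lemma 3. This takes $O(\Psi)$ queries in total and fails with probability at most $0.1+1/16$. ∎

## 4 Lower bounds

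In this section $m$ is sufficiently large in terms of $K$. Each construction uses at most $n/2$ points. We fill the rest of the pool with *anchors*, whose labels are the same under every hypothesis and are divided evenly among the classes. Every class then has frequency at least $1/(3K)$. Anchors add a fixed vector to all counts, which we omit.

To bound a randomized learner, we draw a random target and fix the learner's coins.

**Trees as linear classifiers.** Take a rooted tree whose edges have colors $\chi(e)\in\{1,\dots,k\}$. For a vertex $v$, let $h_v$ label each edge on the path from the root to $v$ by its color, and all other edges by 0.

A *code of length $t$* assigns to each edge a nonempty $\pm1$ string $\sigma(e)$ of length at most $t$, subject to two conditions. If $e$ is an ancestor of $e'$, then $\sigma(e)$ is a prefix of $\sigma(e')$, possibly equal to it. If neither is an ancestor of the other, their strings differ at a position that both contain.

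**Lemma 7.** *For every colored tree with a code of length $t$, the class $\{h_v\}$ is a linear instance in $\mathbb R^{t+2}$, with one pool point per edge and at most $2t+4$ exemplars per class. Any number of anchors can be added to each class.*

The proof is in Appendix A.2. It shows that the exemplars admit no labelings other than the $h_v$.

**Three or more classes.** We route paths through the space of counts so that each comes near a designated count vector only at its end.

**Theorem 8.** *Fix $K\ge3$ and let $q\le\sqrt m$. There is a linear instance in dimension $O(\log m)$, with $O(\log m)$ exemplars per class, such that*
$$B(H,q,s)=\Omega\big(q^{1/K}m^{1-1/K}\big).$$

*Proof.* Put $\Lambda=2(s+1)$, $r=\lfloor(m/(8Kq))^{1/K}\rfloor$ and $\mathcal C=\{2\Lambda,4\Lambda,\dots,2r\Lambda\}^k$. For each $c\in\mathcal C$, attach $q$ paths, called arms, to the root. Color each arm in three stages:

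1. $c_1-\Lambda$ edges of color 1;
2. $c_y$ edges of color $y$, for $y=2,\dots,k$;
3. $\Lambda$ edges of color 1.

There are $M=qr^k$ arms and at most $2kr\Lambda M\le n/2$ edges. Giving each arm its own string yields a code of length $\lceil\log_2M\rceil$, so Lemma 7 applies.

Every $c\in\mathcal C$ is easy. During stage 1 of any arm, the second count is zero; this uses $K\ge3$. During stage 2 the first count is an odd multiple of $\Lambda$. In both stages the count vector is thus more than $s$ away from $\mathcal C$. During stage 3 it can come within $s$ only of the arm's own vector. So $H_c$ consists of the vertices within $s$ edges of the tips of the $q$ arms assigned to $c$. The baseline queries the first edge of each of these arms and returns the tip of the one with a nonzero label.

Now choose a uniform tip as the target. Distinct tips are at least $8\Lambda>16s$ apart, so an output is acceptable for at most one of them. Run a deterministic learner with budget $B$ on the labeling of the root. It touches at most $B$ arms, and it behaves identically on the tip of every untouched arm. Its success probability is at most $(B+1)/M$. Hence $B\ge2M/3-1$, and $M=\Omega(q^{1/K}m^{1-1/K})$. ∎

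For $q\le\ln m$ this matches Theorem 6. With three classes and exact recovery, one query with the frequencies can become order $n^{2/3}$ queries without them.

**Two classes.** The logarithmic factor in Theorem 5 cannot be replaced by an additive logarithm.

**Theorem 9.** *Let $K=2$ and $2\log_2\log_2m\le q\le m^{1/3}$. There is a linear instance in dimension $O(\log m)$, with $O(\log m)$ exemplars per class, such that $B(H,q,s)=\Omega(q\log m/\log q)$. When $s=0$ and $q\le\log_2n$, every two-class linear instance satisfies the matching upper bound.*

The proof is in Appendix A.3.

Theorem 5 also needs the points to be distinct. Realize a star with $M$ edges by Lemma 7, and repeat its $j$-th point $j$ times. For $s=0$ the count determines the target, while the last paragraph of the proof of Theorem 8 gives $B=\Omega(M)=\Omega(\sqrt n)$.

**Arbitrary hypothesis classes.** The factor $\sqrt d$ in Theorem 6 comes from the variance of the frequency estimate. It is unavoidable.

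**Theorem 10.** *Fix $K\ge2$ and let $q\le m^{1/(2K)}$. There is a hypothesis class with $B(H,q,s)=\Omega(\Psi)$.*

The construction lets each count fluctuate through about $d$ hidden groups of points. It then stores a description of the target at an address determined by the counts. Appendix A.4 gives the proof. For $K=2$ and $\ln m\le q\le m^{1/4}$, Theorems 6 and 10 give the worst-case cost
$$\Theta\big(q^{3/4}m^{1/2}(\log m)^{-1/4}\big).$$

## 5 Conclusions

For noiseless linear classification of distinct points into two classes, a learner can stay within a logarithmic factor of every deterministic baseline that knows the frequencies. With three classes and logarithmically many exemplars, the cost can be polynomial, even when no class is rare.

Several questions remain open. We do not know whether Theorem 8 holds with a single exemplar per class, which is the setting EGAL uses. Its dependence on $q$ is shown to be optimal only for $q=O(\log m)$. For two linear classes, the upper and lower bounds do not match outside the range given in Theorem 9. Our upper bounds do not address randomized baselines, label noise or running time.

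## Broader Impact

This work is theoretical. It shows that class frequencies can be worth many annotations, which may help in planning a labeling budget. For the same reason, publishing exact counts of a sensitive attribute could make individual labels easier to infer. The hard instances are worst cases and do not predict the cost on natural data.

## A Appendix

### A.1 Proof of Lemma 4

*Fitting a predictor.* For $f\in F$ let
$$P_f(y\mid x)=(1-1/m)\,\mathbf 1[f(x)=y]+1/(Km).$$
Query independent uniform points $x_1,\dots,x_N$. Let $\pi_j$ be the mixture of the $P_f$ with weights proportional to $\prod_{i<j}P_f(h(x_i)\mid x_i)$. If $f^*\in F$ is within $s$ of $h$, telescoping gives
$$\prod_{j=1}^N\pi_j(h(x_j)\mid x_j)\ge\frac1{|F|}\prod_{j=1}^NP_{f^*}(h(x_j)\mid x_j).$$

Choose $\pi$ uniformly from $\pi_1,\dots,\pi_N$, and set $\mathcal L=\frac1n\sum_x\ln\frac1{\pi(h(x)\mid x)}$. Since $x_j$ is independent of $\pi_j$, taking logarithms and expectations gives
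$$\mathbb E\mathcal L\le\frac{\ln|F|}N+\frac2m+\frac sn\ln(Km)=O\Big(\frac{d\ln m}N\Big).$$
By Markov's inequality, $\mathcal L=O(d\ln m/N)$ with probability at least $0.95$. Fix such a $\pi$.

*Splitting the pool.* Let $\bar f(x)$ be a most probable label under $\pi$. Put $\tau=m^{-1/10}$ and $U=\{x:\pi(\bar f(x)\mid x)<1-\tau\}$. Each point of $U$ contributes at least $\tau$ to $n\mathcal L$. Using $d/N\le m^{-1/4}$,
$$\frac{|U|^2}{n^2}\le\frac{\mathcal L^2}{\tau^2}=O\Big(\frac dN\,m^{-1/20}\ln^2m\Big)=O\Big(\frac dN\Big).$$
Each error of $\bar f$ outside $U$ contributes at least $\ln(1/\tau)=(\ln m)/10$. There are thus $O(nd/N)$ such errors.

*Estimating the residual.* For each nonempty $S\in\{U,X\setminus U\}$, query $N$ independent uniform points $x_i^S$ of $S$. Set
$$\hat c_y=c_y(\bar f)+\sum_S\frac{|S|}N\sum_{i=1}^N\Big(\mathbf 1[h(x^S_i)=y]-\mathbf 1[\bar f(x^S_i)=y]\Big).$$
This estimate is unbiased. The variance contributed by $S$ is at most $|S|/N$ times the number of errors of $\bar f$ in $S$. Therefore
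$$\operatorname{Var}\hat c_y\le\frac{|U|^2}N+\frac nN\cdot O\Big(\frac{nd}N\Big)=O\Big(\frac{n^2d}{N^2}\Big).$$
Chebyshev's inequality and a union bound over $y$ give the claimed accuracy with conditional probability at least $0.95$. ∎

### A.2 Proof of Lemma 7

*The points.* Let $\theta_e=1/(j+1)$, where $j\ge1$ is the depth of the lower endpoint of $e$. Padding strings with zeros, define for $z\in[-1,1]^t$
$$p_e=\frac{\sigma(e)}{|\sigma(e)|-\theta_e}\in\mathbb R^t,\qquad\ell_e(z)=\sum_{i\le|\sigma(e)|}\big(1-\sigma_i(e)z_i\big),$$
where $|\sigma(e)|$ is the length before padding. Then
$$\langle z,p_e\rangle-1=\frac{\theta_e-\ell_e(z)}{|\sigma(e)|-\theta_e}.\tag{1}$$
The definition of a code gives two facts.

- (i) If $e$ is a proper ancestor of $e'$, then $\ell_e\le\ell_{e'}$ and $\theta_e>\theta_{e'}$.
- (ii) If neither edge is an ancestor of the other, then $\ell_e+\ell_{e'}\ge2$.

Write points of $\mathbb R^{t+2}$ as $(p,u,w)$ with $u,w\in\mathbb R$. For a small $\eta>0$, place edge $e$ at $x_e=(p_e,0,\eta\chi(e))$. These points are distinct, because $p_e$ determines the string and the depth of $e$.

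Let $\delta_1,\dots,\delta_t$ be the unit vectors of $\mathbb R^t$. The set $A=\{(0,1),(0,2),(\delta_1,1),\dots,(\delta_t,1)\}$ is an affine basis of $\mathbb R^{t+1}$. The exemplars are:

- for class 0, the points $(\pm\delta_i,0,0)$ and $(0,0,\pm1)$;
- for class $y\ge1$, the points $\big(a,\ \eta(y\pm(\tfrac12-\eta))\big)$ with $a\in A$.

In this proof, constants may depend on the tree and its code, but not on $\eta$ or on the scores.

*Every $h_v$ occurs.* For the root take $z=0$. Otherwise let $e$ be the edge entering $v$, at depth $j$. Choose $\tau\in(\frac1{j+2},\frac1{j+1})$ and take $z=(1-\tau/|\sigma(e)|)\,\sigma(e)$. Then $\|z\|_\infty<1$ and $\ell_e(z)=\tau$. By (i) and (ii), expression (1) is positive on the path to $v$ and negative on all other edges.

Set $\phi_0=0$ and, for $y\ge1$,
$$\phi_y(p,u,w)=\langle z,p\rangle+3u-1+\eta\,(yw-\eta y^2/2).$$
Without the last term, this score is negative at the class 0 exemplars and positive at the other exemplars. For small $\eta$, the last term changes no sign at any exemplar or pool point. Among $y\ge1$, it is maximized by the value nearest to $w/\eta$. So the exemplars are classified correctly and the pool is labeled by $h_v$.

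*Nothing else occurs.* Take any scores consistent with the exemplars. Subtract $\phi_0$ from all of them, and write
$$\phi_y=\langle z_y,p\rangle+\beta_yu+\alpha_yw-\lambda_y.$$
The class 0 exemplars give $\|z_y\|_\infty<\lambda_y$ and $|\alpha_y|<\lambda_y$. Rescale so that $\max_y\lambda_y=\lambda_{y^*}=1$, and put $z=z_{y^*}$.

Let $1\le y<k$ and $a\in A$. The difference $\phi_{y+1}-\phi_y$ is negative at $(a,\eta(y+\frac12)-\eta^2)$ and positive at $(a,\eta(y+\frac12)+\eta^2)$. It therefore equals $\alpha\,(w-\zeta(p,u))$, where $0<\alpha<2$ and $\zeta$ is affine and within $\eta^2$ of $\eta(y+\frac12)$ on $A$. Since $A$ is an affine basis,
$$\zeta(p_e,0)=\eta(y+\tfrac12)+O(\eta^2).$$

It follows that at $x_e$ the largest of $\phi_1,\dots,\phi_k$ is $\phi_{\chi(e)}$, and that
$$\phi_{\chi(e)}(x_e)=\phi_{y^*}(x_e)+O(\eta)=\langle z,p_e\rangle-1+O(\eta).$$
Thus $e$ is labeled $\chi(e)$ or 0. By (1), there is a constant $C$ such that its label is nonzero if $\ell_e(z)<\theta_e-C\eta$ and zero if $\ell_e(z)>\theta_e+C\eta$.

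For small $\eta$, fact (i) shows that all ancestors of a nonzero edge are nonzero. Fact (ii), with $\theta_e\le1/2$, shows that of any two nonzero edges one is an ancestor of the other. So the nonzero edges form a path from the root.

Finally, decision regions are convex. Any new points on a segment between two exemplars of the same class therefore serve as anchors. ∎

### A.3 Proof of Theorem 9

*Construction.* Put $b=\lfloor q/2\rfloor$, $J=\lfloor\log_b(\sqrt m/8)\rfloor$ and $\Lambda=8(s+1)$. Take the complete $b$-ary tree of height $J$, and number its nodes $o(u)=0,1,\dots$ in preorder. Replace the edge from $u$ to each child $u'$ by a path of $\Lambda(o(u')-o(u))$ edges of color 1. Node $u$ then has count $\Lambda o(u)$.

There are at most $\Lambda(2b^J)^2\le n/2$ edges. Concatenating the binary indices of successive children gives a code of length $J\lceil\log_2b\rceil=O(\log m)$. Apply Lemma 7.

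*Leaf counts are easy.* Let $\omega$ be a leaf, and suppose the target vertex has count within $s$ of $\Lambda o(\omega)$. The target lies strictly below some node $u$, on the path from $u$ to a child $u'$. Since $s<\Lambda$,
$$o(u)\le o(\omega)\le o(u').$$
Subtrees are intervals in preorder. Hence $u$ is a proper ancestor of $\omega$ and $u'$ is not. So $u$ is the deepest of the $J$ proper ancestors of $\omega$ that lies on the target's path.

Binary search finds $u$ with $\lceil\log_2J\rceil\le q/2$ queries, and $b$ more queries find $u'$. The vertex between them with count $\Lambda o(\omega)$ is within $s$ of the target.

*Lower bound.* Choose a uniform leaf as the target. We simulate a deterministic learner by a player who keeps a node known to be an ancestor of the target and guesses its next child.

A query that is not below the current node has a known answer. Any other query lies in the branch of one child, and the player guesses that child unless it has already been ruled out. If the child is wrong, the answer is 0. If it is right, the player descends and processes the same query again. Each query thus causes at most one wrong guess.

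Distinct leaves are at least $2\Lambda>16s$ apart, so an acceptable output identifies the leaf. When the learner stops, the player guesses along the path to the identified leaf, if any, and continues arbitrarily until it reaches the target. If the learner succeeds, the player has made at most $B$ wrong guesses in total.

The numbers of wrong guesses at the $J$ levels are independent and uniform on $\{0,\dots,b-1\}$. By symmetry, their sum is below $J(b-1)/2$ with probability at most $1/2$. Hence
$$B\ge J(b-1)/2=\Omega(q\log m/\log q).$$

*Upper bound for $s=0$.* We use the following bound of Hegedűs (1995), which goes back to Moshkov. Let $H'$ be a finite binary class and $\tau\ge2$. Suppose every labeling $f$ has a set of at most $\tau$ points on which at most one member of $H'$ agrees with $f$. Then $H'$ is exactly learnable with $O(\tau\log|H'|/\log\tau)$ queries.

Let $H'$ be the hypotheses with easy counts, so that $|H'|\le(n+1)2^q$. Fix $f$. For each easy $c\ne c(f)$, at most one member of $H_c$ agrees with $f$ on the queries that $T_c$ makes on $f$. One more point excludes that member. Call the resulting set $S_c$.

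By Lemma 1, the members of $H$ that agree with $f$ on $S_c$ have counts that are all above $c$ or all below $c$. Call $c$ *low* in the first case, including when there are no such members, and *high* otherwise.

Among the easy counts other than $c(f)$, let $c''$ be the smallest high one and $c'$ the largest one below $c''$. If one of them does not exist, take $c''=+\infty$ or $c'=-\infty$, with an empty set of points. A member of $H'$ that agrees with $f$ on $S_{c'}\cup S_{c''}$ has an easy count strictly between $c'$ and $c''$. That count must be $c(f)$. Adding the queries of $T_{c(f)}$ on $f$, if $c(f)$ is easy, leaves at most one member.

So we may take $\tau=3q+2$, and $O(q(q+\log n)/\log q)$ queries suffice. For $q\le\log_2n$ this is $O(q\log n/\log q)$. ∎

### A.4 Proof of Theorem 10

*Reduction to exact recovery.* It suffices to build a class on at most $m/34$ points in which the counts allow exact recovery with $q$ queries, while exact recovery without them takes $\Omega(\Psi)$ queries. We then copy each point $17(s+1)$ times. Distinct count vectors become more than $s$ apart, so every count vector that occurs is easy. Distinct hypotheses become more than $16s$ apart, so an acceptable output identifies the target.

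*Parameters.* Set $\kappa=\lfloor q/2\rfloor$, $q'=\lceil q/2\rceil$ and
$$\nu=\Big\lfloor\frac q{6K^2\lceil\log_2m\rceil}\Big\rfloor,\qquad W=\big\{z\in\mathbb Z_{\ge0}:|z-\nu|\le\sqrt{10K\nu}\big\}.$$
Then $\nu+1=\Theta(d)$, $|W|=\Theta(\sqrt d)$ and $\max W\le3K\nu$. These statements include the case $\nu=0$.

Let $g$ be the largest integer with $2Kq'|W|^kg^K\le m/34$, and put $M=q'(g|W|)^k$. Since $d\le q$,
$$q'|W|^kq^K=O\big(q^{(3K+1)/2}\big)=O(m^{7/8}).$$
Hence $g\ge q$ for large $m$. Moreover $g=\Theta\big((m/(qd^{k/2}))^{1/K}\big)$, so $M=\Theta(m/g)=\Theta(\Psi)$.

*Construction.* The pool consists of the following disjoint sets.

- For each color $y\in\{1,\dots,k\}$, there are $M$ *groups* of $g$ points.
- For each address $(z,u,i)\in W^k\times\{1,\dots,g\}^k\times\{1,\dots,q'\}$, there is a *block* containing $k$ rows of $g$ points and $\kappa$ pairs of points.

There are $M$ blocks, so the pool has $M(2kg+2\kappa)\le2KMg\le m/34$ points.

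A hypothesis chooses an address $(z,u,i)$ and, for each $y$, a set of $z_y$ groups of color $y$. It gives label $y$ to these groups and to the first $u_y$ points of row $y$ in the addressed block. It also gives label 1 to exactly one point of each pair in that block, so that the resulting $\kappa$ bits encode the chosen groups. This is possible because $3K^2\nu\lceil\log_2m\rceil\le\kappa$ bits suffice. All other points have label 0.

*With the counts.* We have
$$c_y(h)=gz_y+u_y+\kappa\,\mathbf 1[y=1],$$
so the counts determine $z$ and $u$. The baseline finds $i$ by querying the first point of row 1 in each of $q'$ blocks. It then reads the encoding with $\kappa$ queries. This recovers $h$ with $q$ queries.

*Without the counts.* Choose each group independently with probability $\nu/M\le1/2$, and let $Z_y$ be the number chosen in color $y$. Choose $u$ and $i$ uniformly and independently. By Chebyshev's inequality, $Z\in W^k$ with probability at least $0.9$. In that event these choices define a target.

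A successful learner with budget $B$ therefore yields a deterministic learner that identifies the target with overall probability at least $0.6$. Append one query in the block of the hypothesis it names. With probability at least $0.6$, it now touches the addressed block within $B+1$ queries.

Consider the *blank run*, in which the groups keep their labels but all blocks are labeled 0. The real and blank runs make the same queries up to and including the first query in the addressed block. So the blank run also touches that block with probability at least $0.6$.

We may assume $B+1\le M/2$, since otherwise we are done. Condition on the transcript of the blank run. The variables $u$ and $i$ remain uniform and independent of the groups. The unqueried groups remain independent, and there are at least $M/2$ of each color. Hence the $Z_y$ are independent shifted binomial variables, each with variance at least $\nu/4$.

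A binomial variable with variance $v$ has point masses $O(1/\sqrt{v+1})$. Any given block is therefore the addressed one with conditional probability
$$O\Big(\frac1{q'\,(g\sqrt{\nu+1})^k}\Big)=O(1/M).$$
The transcript touches at most $B+1$ blocks. Thus $0.6\le O((B+1)/M)$, and $B=\Omega(M)=\Omega(\Psi)$. ∎
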